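# Short Lists for Induction by Enumeration

Claude

*Autonomous unpublished manuscript*

**Abstract**

How much can a scientist learn by enumerating $n$ formulas? We study this question for the discrete and segmental methods of [Martin & Osherson, 2001]. Call a problem compact if it has finitely many answers, each satisfying the compactness theorem; elementary classes and finite families of structures are examples. We show that a compact problem can be solved by a segmental list of $n$ formulas if and only if it can be solved by a list of $n(n+1)/2$ universal formulas. For the discrete method on compact problems, quantifiers save at most half of the list, and computing the saving is NP-hard. For arbitrary problems with at least two answers, we determine all possible triples of universal, discrete and segmental types, counting non-finite types as a single value. Finally, an infinite segmental list can identify every finite cardinality $k$ from its first $\sqrt{8k}$ formulas, and the constant 8 cannot be lowered.

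## 1 Introduction

Suppose that Nature has chosen a set with between one and six elements. She shows you the elements one at a time, repeats herself as she pleases, and never says that she has finished. Your guesses must settle on the size of the set. An obvious plan is to list the six hypotheses "at most one element," …, "at most six elements," and to believe the first one not yet refuted. But three hypotheses are enough:

$$\psi_1:\ \text{the size is 1, 2 or 3};\qquad \psi_2:\ \text{it is 1, 2, 4 or 5};\qquad \psi_3:\ \text{it is 1, 4 or 6}.$$

At each stage, strike out the hypotheses refuted by the data, and accept the others in order until just one size remains possible. If you have seen two elements, $\psi_1$ and $\psi_2$ leave only 2. If you have seen four, $\psi_1$ is struck out, and $\psi_2$ and $\psi_3$ leave only 4. The other cases work in the same way. We shall see that a hundred sentences can count up to 5050, and that no hundred formulas can count up to 5051.

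This procedure is the *segmental* enumerative induction of [Martin & Osherson, 2001], one of their two adaptations of the method of [Gold, 1967] to first-order logic. In the other, *discrete* enumerative induction, the scientist accepts one formula at a time. The *type* of a problem is the length of the shortest list that solves it. We write $u$ for the type when only universal formulas are allowed, and $d$ and $s$ for the discrete and segmental types when all formulas are allowed.

Martin and Osherson show that the two methods have the same finite universal types, and that counting up to $n$ has $u=n$ (their Propositions 32 and 40; we use the numbering of the manuscript of March 2000). They also show that $d$ is finite if $s$ is, by means of an exponentially longer list (Proposition 42), and they exhibit special problems with $d=s=2$ and no finite universal type (Propositions 68 and 72). We ask for the exact rates of exchange among the three kinds of finite list. To our knowledge this question has not been considered.

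Let $\tau(x)$ be the least $n$ with $n(n+1)/2\ge x$. For problems with at least two answers, the results are as follows.

- For every compact problem, $s=\tau(u)$. Compact problems include those that ask which of finitely many sentences holds, given a background theory (Section 4).
- For compact problems with $u$ finite, $\lfloor u/2\rfloor+1\le d\le u$. With two answers, $d$ is within one of the lower bound. With three answers, every value in the range occurs when $u\ge2$. With unboundedly many answers, deciding whether $d\le3$ is NP-complete for a simple class of finite families of graphs (Section 5).
- Without compactness, the possible triples $(u,d,s)$ are $(1,1,1)$ and those with $2\le d\le u$ and $\tau(d)\le s\le\tau(u)$, where $\infty$ stands for "not finite." So the exponential bound drops to a sharp quadratic one, and the converse of Proposition 42 fails (Section 6).
- A segmental scientist who must count with no bound given in advance can recognize size $k$ from her first $\sqrt{8k}$ formulas. No smaller constant is possible (Section 7).

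The lower bounds use alternating chains. Their connection with differences of universal classes is classical; see [Addison, 1965], and [Borlido *et al.*, 2020] for a treatment in compact ordered spaces. For related analyses of mind changes see [Kelly, 1996, Luo & Schulte, 2006], and [Bazhenov *et al.*, 2022] for families of structures. Lemma (15) below is a version of the classical argument. Our contribution concerns the lengths of lists, which those works do not treat.

## 2 Preliminaries

The paradigm is that of [Martin & Osherson, 1998], and the two methods are those of [Martin & Osherson, 2001].

### 2.1 The paradigm

Fix a countable vocabulary **Sym** and variables $v_0,v_1,\ldots$. Formulas are first-order with equality and may have free variables. All structures are countable. We treat $\forall$ and $\exists$ formulas up to logical equivalence, so both classes are closed under $\wedge$ and $\vee$. A valid sentence is denoted by $\top$.

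A *proposition* is a nonempty class of structures. A *problem* $\mathbf P$ is a collection of disjoint propositions, which we call its *answers*. **All problems are assumed to have at least two answers.** The answer containing $\mathcal S\in\bigcup\mathbf P$ is written $P_{\mathcal S}$.

An assignment $g$ to $\mathcal S$ is *full* if it is onto the domain. An *environment* for $\mathcal S$ and $g$, where $g$ is full, is an $\omega$-sequence $e$ listing exactly the atomic and negated atomic formulas true in $\mathcal S$ under $g$. Its first $k$ entries form $e[k]$. We use $\sigma$ for such finite sequences and also for their conjunctions. A *scientist* is a partial map from these sequences to classes of structures. She *solves* $P$ if, in every environment for a member of $P$, she conjectures $P$ on $e[k]$ for all large $k$. She solves $\mathbf P$ if she solves each answer.

(1) LEMMA:

(a) If $\sigma$ is satisfiable in $\mathcal S$, then some environment for $\mathcal S$ extends $\sigma$.

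(b) Let $e$ be for $\mathcal S$ and $g$. An $\exists$ formula true in $\mathcal S$ under $g$ is implied by $e[k]$ for all large $k$. Hence a false $\forall$ formula is eventually refuted.

*Proof:* For (a), an assignment to the finitely many variables of $\sigma$ extends to a full one. For (b), the witnesses are named by variables, and a true quantifier-free formula follows from finitely many entries of $e$. ■

### 2.2 Lists and types

(2) DEFINITION: Given a problem, a formula or set of formulas *selects* the answer $P$ if it is satisfiable in some member of $P$ and in no member of another answer.

The empty set selects nothing, since there are at least two answers. The following observation is used throughout.

(3) If $\Gamma$ selects $P$, and $\Gamma'$ implies $\Gamma$ and is satisfiable in $\bigcup\mathbf P$, then $\Gamma'$ selects $P$.

(4) DEFINITION: Let $E=(\psi_1,\psi_2,\ldots)$ be a list of formulas, finite or of length $\omega$.

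(a) The discrete scientist $\Delta[\mathbf P,E]$ finds the least $i$ such that $\sigma\wedge\psi_i$ selects an answer, and conjectures that answer on $\sigma$.

(b) Say that $\sigma$ *refutes* $\psi$ if $\sigma\wedge\psi$ is satisfiable in no structure at all. Put
$$\Gamma_j(\sigma)=\{\sigma\wedge\psi_i\mid i\le j\text{ and }\sigma\text{ does not refute }\psi_i\}.$$
The segmental scientist $\Psi[\mathbf P,E]$ conjectures $P$ on $\sigma$ if some $\Gamma_j(\sigma)$ selects $P$. By (3) there is at most one such $P$.

Each scientist is undefined when her search fails.

Repetitions in a list are harmless, since deleting later occurrences changes neither scientist.

(5) DEFINITION: We write $d(\mathbf P)$ for the least length of a finite list $E$ such that $\Delta[\mathbf P,E]$ solves $\mathbf P$, and $s(\mathbf P)$ for the same with $\Psi$ in place of $\Delta$. We define $u(\mathbf P)$ like $d(\mathbf P)$, allowing only $\forall$ formulas. If there is no such finite list, the value is $\infty$.

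When finite, these are the discrete $\mathcal L_{form}$-type, the segmental $\mathcal L_{form}$-type and the $\forall$-type of Martin and Osherson. We put $\mathrm{tri}(n)=n(n+1)/2$ and $\mathrm{tri}(\infty)=\tau(\infty)=\infty$.

### 2.3 Ladders

Lists of universal formulas have a convenient normal form.

(6) DEFINITION: A *ladder* for $\mathbf P$ is a list $\chi_1,\chi_2,\ldots$ of $\forall$ formulas, each implying the next, such that for every $\mathcal S\in\bigcup\mathbf P$ and full assignment $g$:

(a) some $\chi_\ell$ is true in $\mathcal S$ under $g$, the least such $\ell$ being called the *level* of $(\mathcal S,g)$;

(b) for this $\ell$ and every environment $e$ for $\mathcal S$ and $g$, $e[k]\wedge\chi_\ell$ selects $P_{\mathcal S}$ for all large $k$.

The next proof borrows the counting formulas of [Martin & Osherson, 2001, Prop. 32].

(7) LEMMA: $u(\mathbf P)$ is the least length of a finite ladder for $\mathbf P$, or $\infty$ if there is none.

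*Proof:* A ladder solves $\mathbf P$ discretely, because the formulas below the level are eventually refuted.

Conversely, let the $\forall$ formulas $\varphi_1,\ldots,\varphi_n$ solve $\mathbf P$ discretely. For $1\le\ell\le n$ let $\chi_\ell$ say that at least $n+1-\ell$ of them hold. Let $e$ be for $\mathcal S\in\bigcup\mathbf P$ and $g$. For some $i$, the formula $e[k]\wedge\varphi_i$ selects $P_{\mathcal S}$ for infinitely many $k$. By Lemma (1)b, $\varphi_i$ is true under $g$. So there is a level $\ell$, and exactly $n+1-\ell$ of the $\varphi$'s are true. Once $e[k]$ refutes the false ones, $e[k]\wedge\chi_\ell$ implies $\varphi_i$. By (3), it selects $P_{\mathcal S}$ for all large $k$. ■

## 3 Triangular numbers

There are $\mathrm{tri}(n)$ nonempty intervals in $\{1,\ldots,n\}$. To shorten a ladder we name its levels by intervals, and let the $i$th new formula say that the name of the level contains $i$. In the opening game the six sizes have the names $[1,3]$, $[1,2]$, $[1,1]$, $[2,3]$, $[2,2]$, $[3,3]$.

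(8) LEMMA: Let $\chi_1,\chi_2,\ldots$ be a ladder for $\mathbf P$. Give each index $\ell$ a nonempty interval $I_\ell=[a_\ell,b_\ell]$ of positive integers, so that whenever $\ell<m$, either $a_\ell<a_m$, or $a_\ell=a_m$ and $b_\ell>b_m$. Let $\chi_0$ be a contradiction, and put
$$\psi_i=\bigvee\{\chi_\ell\wedge\neg\chi_{\ell-1}\mid i\in I_\ell\}.$$
If $e$ is for a pair $(\mathcal S,g)$ of level $\ell$, then for this list $\Gamma_{b_\ell}(e[k])$ selects $P_{\mathcal S}$ for all large $k$.

*Proof:* Each left endpoint is used finitely often, so the disjunctions are finite. Write $\delta_m$ for $\chi_m\wedge\neg\chi_{m-1}$. These formulas are pairwise incompatible. Take $k$ so large that $e[k]$ refutes $\chi_{\ell-1}$ and $e[k]\wedge\chi_\ell$ selects $P_{\mathcal S}$.

If $i<a_\ell$, every disjunct $\delta_m$ of $\psi_i$ has $m<\ell$, so $e[k]$ refutes $\psi_i$. If $i\in I_\ell$, then $\psi_i$ has the true disjunct $\delta_\ell$. Hence $\Gamma_{b_\ell}(e[k])=\{e[k]\wedge\psi_i\mid i\in I_\ell\}$, and this set is true in $\mathcal S$ under $g$.

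Any structure and assignment satisfying the set satisfy exactly one $\delta_m$, and then $m\ge\ell$ and $I_m\supseteq I_\ell$. The ordering of the intervals forces $m=\ell$. So the set implies $e[k]\wedge\chi_\ell$, and (3) applies. ■

(9) PROPOSITION: For every problem, $s(\mathbf P)\le\tau(u(\mathbf P))$.

*Proof:* Suppose that $u=u(\mathbf P)$ is finite, and let $n=\tau(u)$. Order the subintervals of $[1,n]$ as in Lemma (8), and attach the first $u$ of them to a ladder of length $u$. Then $(\psi_1,\ldots,\psi_n)$ solves $\mathbf P$ segmentally. ■

Thus a finite list of three or more universal formulas is never a shortest segmental list. The same numbers govern the passage from segmental to discrete lists.

(10) PROPOSITION: For every problem, $d(\mathbf P)\le\mathrm{tri}(s(\mathbf P))$.

*Proof:* Let $E=(\psi_1,\ldots,\psi_n)$. For $1\le m\le j\le n$, let $\theta_{j,m}$ say that at least $m$ of $\psi_1,\ldots,\psi_j$ hold. Let $F$ list these $\mathrm{tri}(n)$ formulas in order of nondecreasing $j$. We show that $\Delta[\mathbf P,F](\sigma)=P$ whenever $\Psi[\mathbf P,E](\sigma)=P$.

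Let $\Gamma_j(\sigma)$ select $P$, and let $X\ne\emptyset$ be the set of $i\le j$ such that $\sigma$ does not refute $\psi_i$. Consider $\theta_{j',m}$ with $j'\le j$. If $m>|X\cap[1,j']|$, then $\sigma$ refutes it. Otherwise $\sigma\wedge\theta_{j',m}$ follows from $\Gamma_j(\sigma)$, and so is satisfiable in $P$. In neither case does $\sigma\wedge\theta_{j',m}$ select an answer other than $P$. Moreover $\sigma\wedge\theta_{j,|X|}$ is equivalent to $\Gamma_j(\sigma)$, so it selects $P$. Hence the first answer selected along $F$ is $P$. ■

We turn to lower bounds.

(11) DEFINITION: Write $\mathcal S\sqsubseteq\mathcal T$ if every $\exists$ sentence true in $\mathcal S$ is true in $\mathcal T$. An *alternating chain* of length $h$ is a sequence $\mathcal S_1\sqsubseteq\cdots\sqsubseteq\mathcal S_h$ in $\bigcup\mathbf P$ whose consecutive terms have different answers. The *height* $h(\mathbf P)$ is the greatest such length, or $\infty$ if there is no greatest.

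(12) PROPOSITION: For every problem,

(a) $h(\mathbf P)\le u(\mathbf P)$;

(b) $h(\mathbf P)\le\mathrm{tri}(s(\mathbf P))$;

(c) $h(\mathbf P)\le2d(\mathbf P)-1$.

*Proof:* Let $\mathcal S_1\sqsubseteq\cdots\sqsubseteq\mathcal S_h$ be alternating, with answers $P_1,\ldots,P_h$. Data satisfiable in $\mathcal S_t$ are satisfiable in $\mathcal S_{t+1}$. So Lemma (1)a lets us choose $\sigma_1\subseteq\cdots\subseteq\sigma_h$ in turn, where $\sigma_t$ is as long an initial segment as we like of an environment for $\mathcal S_t$.

(a) Fix a finite ladder, and let $\ell_t$ be the level belonging to the $t$th environment. Choose $\sigma_t$ so that it refutes the formulas below $\chi_{\ell_t}$ and $\sigma_t\wedge\chi_{\ell_t}$ selects $P_t$. Then $\ell_{t+1}\ge\ell_t$, and (3) excludes equality. So the ladder has length at least $h$.

(b) Fix a successful segmental list of length $n$, and choose $\sigma_t$ so that the conjecture on it is $P_t$. Let $X_t$ be the set of indices of formulas not refuted by $\sigma_t$. Let $j_t\le|X_t|$ be the largest $j$ such that $\sigma_t$, together with the first $j$ of those formulas, is satisfiable in $\bigcup\mathbf P$. Then $j_t\ge1$, and this set of formulas selects $P_t$ by (3).

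We have $X_{t+1}\subseteq X_t$. If the two sets are equal then $j_{t+1}\le j_t$, and (3) excludes $j_{t+1}=j_t$. So the pairs $(|X_t|,j_t)$ decrease strictly in the lexicographic order. There are only $\mathrm{tri}(n)$ pairs $(m,j)$ with $1\le j\le m\le n$.

(c) Fix a successful discrete list of length $n$, and choose $\sigma_t$ as in (b). For each $i$, the $t$ such that $\sigma_t\wedge\psi_i$ selects an answer form an interval, on which the selected answer is constant. Let $i_t$ be the index used on $\sigma_t$. Then $i_{t+1}\ne i_t$. If $i_{t+1}<i_t$, the interval of $i_{t+1}$ begins at $t+1$. If $i_{t+1}>i_t$, the interval of $i_t$ ends at $t$. So each step uses up the beginning or the end of the interval of some index below $n$, and $h-1\le2(n-1)$. ■

The count in (c) is of the kind familiar from [Davenport & Schinzel, 1965].

## 4 Compact problems

Propositions (9) and (12)b determine $s(\mathbf P)$ whenever $u(\mathbf P)=h(\mathbf P)$. This equality holds for a large class of problems.

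(13) DEFINITION: A proposition $P$ is *compact* if a set of sentences has a model in $P$ whenever all its finite subsets do. A problem is *compact* if it has finitely many answers, all compact.

The problems of form $(T,\{\theta_0\ldots\theta_n\})$, whose answers are the model classes of the theories $T\cup\{\theta_i\}$, are compact. So is any classification of finitely many isomorphism types.

Let $\mathbf P$ be compact and of finite height. Elementarily equivalent members of $\bigcup\mathbf P$ have the same answer, since otherwise they would form arbitrarily long alternating chains. We may therefore identify structures with their theories, and regard $K=\bigcup\mathbf P$ as a closed subspace of the Stone space of complete theories. The answers are clopen in $K$, so each is defined within $K$ by a sentence. The relation $\sqsubseteq$ is closed in $K^2$.

(14) LEMMA: Let $B,C\subseteq K$ be closed, and suppose that $\mathcal S\not\sqsubseteq\mathcal T$ for all $\mathcal S\in B$ and $\mathcal T\in C$. Then some $\exists$ sentence is true throughout $B$ and false throughout $C$.

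*Proof:* Each pair $(\mathcal S,\mathcal T)$ is separated by an $\exists$ sentence. For fixed $\mathcal S$, compactness of $C$ gives a finite conjunction of these that is false throughout $C$. Compactness of $B$ gives a finite disjunction of such conjunctions that is true throughout $B$. ■

(15) LEMMA: A compact problem of finite height $h$ has a ladder of $h$ sentences such that $\sqsubseteq$-comparable structures of the same level have the same answer.

*Proof:* Let $C\subseteq K$ be closed, with no alternating chain longer than $n\ge1$. By induction on $n$ we find $\forall$ sentences $\chi_1,\ldots,\chi_n=\top$, each implying the next, such that comparable members of $C$ of the same level have the same answer. The case $n=1$ is immediate.

For $n>1$, let $B$ consist of the second terms of alternating chains of length 2 in $C$. Let $H$ consist of the first terms of alternating chains of length $n$ in $C$. Both sets are projections of compact sets, so both are closed. Suppose $\mathcal S\in B$, $\mathcal T\in H$ and $\mathcal S\sqsubseteq\mathcal T$. By putting $\mathcal S$ in place of $\mathcal T$ or in front of it, we get an alternating chain of length at least $n$ beginning with $\mathcal S$. Since $\mathcal S\in B$, this chain can be extended downward, which is impossible.

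So Lemma (14) gives an $\exists$ sentence $\varepsilon$ true on $B$ and false on $H$. The models of $\varepsilon$ in $C$ contain no alternating chain of length $n$. Let $\chi'_1,\ldots,\chi'_{n-1}$ be given for them by induction. The models of $\neg\varepsilon$ in $C$ contain no alternating chain of length 2. Hence $\chi_1=\neg\varepsilon$ and $\chi_{\ell+1}=\neg\varepsilon\vee\chi'_\ell$ complete the induction.

Take $C=K$ and $n=h$. It remains to verify Definition (6)b. Let $\mathcal S$ have level $\ell$, and let $D$ be the closed set of models of $\chi_\ell$ in $K$ whose answer is not $P_{\mathcal S}$. Any $\mathcal T\sqsupseteq\mathcal S$ has level at least $\ell$, so no such $\mathcal T$ lies in $D$. By Lemmas (14) and (1)b, the data in any environment for $\mathcal S$ eventually exclude all of $D$. ■

(16) THEOREM: For every compact problem, $u(\mathbf P)=h(\mathbf P)$ and $s(\mathbf P)=\tau(u(\mathbf P))$. If these values are finite, there is a shortest segmental list consisting of Boolean combinations of $\forall$ sentences.

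*Proof:* If the height is infinite, so are both types, by Proposition (12). Otherwise $u(\mathbf P)=h(\mathbf P)$ by Lemmas (7) and (15) and Proposition (12)a. Propositions (9) and (12)b then give the value of $s(\mathbf P)$. The list comes from applying Lemma (8) to the ladder of Lemma (15). ■

So on compact problems the segmental scientist gains nothing further from free variables or alternating quantifiers.

The theorem can also be read in terms of mind changes, not counting stages at which no conjecture is made. The construction in Proposition (12) forces every successful scientist to change her mind $h-1$ times. Given a ladder of length $h$, a scientist who uses only its first unrefuted formula changes her mind at most $h-1$ times. Hence *a compact problem is solved by a segmental list of $n$ formulas if and only if some scientist solves it with fewer than $n(n+1)/2$ mind changes.*

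(17) EXAMPLE: Counting up to $n\ge2$ has height $n$, so its segmental type is $\tau(n)$. For another example, take unary predicates $Q_1,\ldots,Q_{100}$ and ask which of the laws $\forall x\,Q_ix$ are true. There are $2^{100}$ answers, and the height is 101. A universal list needs 101 formulas. A segmental list needs exactly 14.

## 5 Discrete types of compact problems

### 5.1 Two answers

For the discrete scientist, quantifiers save at most half of the list. On compact yes/no questions this saving is always available, up to one formula.

(18) THEOREM: Let $\mathbf P$ be compact, with $u=u(\mathbf P)$ finite. Then $\lfloor u/2\rfloor+1\le d(\mathbf P)\le u$. If $\mathbf P$ has two answers, then $d(\mathbf P)\le\lceil u/2\rceil+1$.

*Proof:* The first claim follows from Proposition (12)c and Theorem (16).

Let the answers be $P_0,P_1$, and take the ladder of Lemma (15). For $\mathcal S\in P_c$ of level $\ell$, let $r(\mathcal S)$ be the member of $\{\ell-1,\ell\}$ congruent to $c$ modulo 2. Then $0\le r\le u$, and each value of $r$ is defined within $K$ by a sentence. Also $\mathcal S\sqsubseteq\mathcal T$ implies $r(\mathcal S)\le r(\mathcal T)$, since either the level rises or both level and answer agree. Put $m=\lceil u/2\rceil$. For $0\le i\le m$, let $\psi_i$ be a sentence that says within $K$:
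$$r\le m-i\quad\text{or}\quad r=m+i.$$

Let $e$ be for $\mathcal S\in K$, and let $i=|r(\mathcal S)-m|$. By Lemmas (14) and (1)b, for large $k$ the data $e[k]$ exclude every member of $K$ with $r<r(\mathcal S)$. Then $e[k]\wedge\psi_i$ is satisfiable in $\mathcal S$, and only in members of $K$ with $r=m\pm i$. So it selects $P_{\mathcal S}$.

Now let $j<i$. If $r(\mathcal S)=m-i$, then $\psi_j$ is true in $\mathcal S$. If $r(\mathcal S)=m+i$, then $e[k]\wedge\psi_j$ is not satisfiable in $K$. In neither case is a wrong answer selected. So $(\psi_0,\ldots,\psi_m)$ solves $\mathbf P$ discretely. ■

### 5.2 Anchored problems

From here to the end of Section 6, our examples use a single binary predicate $R$. A *loop* is an element $a$ with $Raa$. The following device removes any advantage that free variables might give.

(19) DEFINITION: The *cone* of $\mathcal S\in\bigcup\mathbf P$ is ${\uparrow}\mathcal S=\{\mathcal T\in\bigcup\mathbf P\mid\mathcal S\sqsubseteq\mathcal T\}$. The problem is *anchored* if each of its structures has exactly one loop and each cone is defined within $\bigcup\mathbf P$ by an $\exists$ sentence. For a formula $\psi$, the sentence $\psi^\circ$ says that $\psi$ holds when all its free variables name the loop.

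(20) LEMMA: Let $\mathbf P$ be anchored, and let $\psi_1,\ldots,\psi_n$ be formulas. Let $e$ be for $\mathcal S\in\bigcup\mathbf P$ and a full assignment sending their free variables to the loop. For all large $k$ and all $X\subseteq[1,n]$, the formula $e[k]\wedge\bigwedge_{i\in X}\psi_i$ is satisfiable in $\mathcal T\in\bigcup\mathbf P$ if and only if $\mathcal T\in{\uparrow}\mathcal S$ and $\mathcal T\models\psi_i^\circ$ for all $i\in X$.

*Proof:* The data are always satisfiable in every member of the cone. By Lemma (1)b they eventually imply the sentence defining the cone. They also eventually include $Rvv$ for each variable $v$ free in the list. ■

Such assignments always exist. If the $\psi_i$ are sentences, the lemma applies to every environment.

### 5.3 Three or more answers

Let $Z$ be a finite partial order, with a coloring $c$ that uses at least two colors. Choose undirected cycles $C_y$, for $y\in Z$, of distinct lengths at least 3. Let $G_x$ be the disjoint union of a loop and the cycles $C_y$ with $y\le x$. Then $G_x\sqsubseteq G_y$ if and only if $x\le y$. Let $\mathbf P(Z,c)$ be the problem of finding $c(x)$ from a copy of $G_x$. It is compact and anchored. We identify $G_x$ with $x$. Every subset of $Z$ is then defined by a sentence.

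(21) DEFINITION: An *$n$-layering* of $(Z,c)$ is a map $f:Z\to[1,n]$ such that whenever $x<z$ and $f(x)=f(z)$:

(a) $c(x)=c(z)$;

(b) if $x<y<z$ and $c(y)\ne c(x)$, then $f(y)<f(x)$.

On a chain, this resembles painting a word with overlapping one-colored strokes, as in [Applegate *et al.*, 2007].

(22) LEMMA: $d(\mathbf P(Z,c))$ is the least $n$ for which there is an $n$-layering.

*Proof:* Given $A_1,\ldots,A_n\subseteq Z$, call $i$ *active* at $x$ if $A_i\cap{\uparrow}x$ is nonempty and has one color. By Lemma (20), $d(\mathbf P(Z,c))\le n$ if and only if there are $n$ sets such that, at every $x$, some index is active and the least one has color $c(x)$.

Given such sets, let $f(x)$ be that least index. If $x\le y\le z$ and $f(x)=f(z)=i$, then
$$\emptyset\ne A_i\cap{\uparrow}z\subseteq A_i\cap{\uparrow}y\subseteq A_i\cap{\uparrow}x.$$
So $i$ is active at $y$ and at $z$ with color $c(x)$. Both conditions of Definition (21) follow.

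Conversely, let $f$ be a layering. Let $A_i$ consist of $f^{-1}(i)$ together with every $y$ such that $f(y)>i$ and some $z>y$ has $f(z)=i$ and $c(z)\ne c(y)$. Fix $x$.

Suppose first that $i=f(x)$. No point of the second kind lies in $A_i\cap{\uparrow}x$, by (21)a and (21)b. So $i$ is active at $x$ with color $c(x)$, by (21)a.

Suppose next that $i<f(x)$ is active at $x$. Then ${\uparrow}x$ contains some $z$ with $f(z)=i$. If $c(z)\ne c(x)$, then $x\in A_i$, and $A_i\cap{\uparrow}x$ has two colors. So $c(z)=c(x)$, and $i$ has the right color. ■

A third answer is enough to prevent any saving, and to produce every intermediate value.

(23) THEOREM: Let $u\ge2$ be finite and $\lfloor u/2\rfloor+1\le d\le u$. There is a problem $\mathbf P(Z,c)$ with three answers, universal type $u$ and discrete type $d$.

*Proof:* Let $Z_1$ have $d$ rows, each consisting of three incomparable points of the three colors. Every point lies below all points in later rows. Let $Z_2$ be a chain $1<\cdots<u$, colored alternately with two of the colors. Let $Z$ be their disjoint union. The height is $u$, so the universal type is $u$.

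For a $d$-layering, use the row number on $Z_1$, and $f(k)=|k-\lceil u/2\rceil|+1$ on $Z_2$.

Conversely, take any layering $f$ of $Z_1$, and call its nonempty fibers *layers*. Let each layer give weight $1/2$ to its lowest row and $1/2$ to its highest. It suffices to show that every row receives weight at least 1. This is clear if the row contains a whole layer. Otherwise every layer meeting the row meets another row, and so has one color by (21)a. The three points of the row then lie in three different layers. At most one of these layers extends both below and above the row, since two such layers would each have a smaller index than the other, by (21)b. So at least two of them give the row weight $1/2$. ■

For $\mathbf P(Z,c)$, the types $u$ and $s$ can be computed in polynomial time, by finding a longest alternating chain. The discrete type is harder.

(24) THEOREM: Given a finite colored partial order $(Z,c)$, with no bound on the number of colors, it is NP-complete to decide whether $d(\mathbf P(Z,c))\le3$.

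*Proof:* Membership in NP follows from Lemma (22). We reduce from the following problem, which is NP-complete by [Kratochvíl, 1993]. Given a bipartite graph in which some vertices have prescribed labels in $\{1,2,3\}$, can the labeling be completed so that adjacent vertices get different labels?

First replace the prescriptions by upper bounds. Give each vertex prescribed 3 two new neighbors, prescribed 1 and 2. Then give each vertex prescribed 2 a new neighbor prescribed 1. Let $\mu(v)$ be the prescribed label of $v$, or 3 if there is none. The new graph is bipartite, with sides $V$ and $W$, say. The original instance is positive if and only if the new graph has a proper labeling $f$ with $1\le f\le\mu$.

Let $Z$ consist of $V\cup W$ and two chains $x_1<\cdots<x_5$ and $y_1<\cdots<y_5$. Color each chain red, green, blue, green, red, and give every graph vertex a new color of its own. For $v\in V$ and $w\in W$, put:

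- $v<w$ if $v$ and $w$ are adjacent;
- $x_i<w$ if $1\le i\le3-\mu(w)$;
- $v<y_{6-i}$ if $1\le i\le3-\mu(v)$.

This relation is transitive. The points of $V$ are minimal and those of $W$ are maximal.

In a 3-layering, (21)a makes the three colors of a chain use disjoint sets of values, hence one value each. By (21)b the values along each chain are then $3,2,1,2,3$. Now (21)a says that the restriction to the graph is proper and bounded by $\mu$.

Conversely, extend such a labeling by $3,2,1,2,3$ on each chain. Comparable points with the same value then lie on one chain, and so does everything between them. So the extension is a layering. ■

## 6 Arbitrary problems

Without compactness, $u$ no longer determines $s$. Apart from a degenerate case, the inequalities already proved are the only constraints on the three types.

(25) THEOREM: Let $u,d,s\in\{1,2,\ldots,\infty\}$. If these are the types $u(\mathbf P),d(\mathbf P),s(\mathbf P)$ of some problem, then either $u=d=s=1$, or
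$$2\le d\le u\qquad\text{and}\qquad\tau(d)\le s\le\tau(u).$$
If **Sym** consists of a binary predicate, every such triple is realized by a solvable problem with two answers.

*Proof:* Clearly $1\le d\le u$, and Propositions (9) and (10) give the bounds on $s$. Suppose that $d=1$, as witnessed by $\psi$. If $\sigma\wedge\psi$ selects $P$, then $\sigma$ alone selects $P$. For otherwise $\sigma$ extends to an environment for another answer, which by (3) is never selected. So the list $(\top)$ succeeds, and $u=s=1$. This triple is realized by the problem with answers "$R$ is empty" and "$R$ holds of all pairs."

Now let $(u,d,s)$ satisfy the displayed inequalities. Let $p$ be least with $\tau(p)=s$, where $p=\infty$ if $s=\infty$. Then $2\le p\le u$.

*The problem.* A *position* is a member of $\{1,2,\ldots,\omega\}$. For $t\in\{3,4,5\}$, $q\ge6$ and a position $i$, let $M(t,q,i)$ be the disjoint union of a loop, undirected cycles of lengths $t$ and $q$, and a strict linear order of type $1+i$.

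A *word* is a map from a finite set of positions to $\{0,1\}$, written in increasing order of position. For finite $m\ge2$ let $J_m=\{1,\ldots,m-1,\omega\}$, and let $J_m^a=\{i\in J_m\mid i\ge a\}$. We use three families of words.

- $\mathsf U_m$ contains the word $01$ on $\{2a-1,2a\}$, for each $1\le a<m$.
- $\mathsf D_m$ contains the word $01\cdots1$ on $J_m^a$, for each $a\in J_m$.
- $\mathsf S_m$ contains the word $0\cdots01$ on $J_m$, and the word $01\cdots10$ on $J_m^a$ for each finite $a\in J_m$.

The blocks $1\cdots1$ may be empty. Let $\mathsf D_\infty$ and $\mathsf S_\infty$ be the unions over finite $m$. Let $\mathsf U_\infty$ consist of the words $01$ on $\{a,\omega\}$, for finite $a$.

Put $\mathsf W_3=\mathsf U_u$, $\mathsf W_4=\mathsf D_d$ and $\mathsf W_5=\mathsf S_p$. For each $t$ choose words $w_{t,q}\in\mathsf W_t$, $q\ge6$, so that every member of $\mathsf W_t$ is chosen infinitely often. Let $P_c$ consist of the copies of those $M(t,q,i)$ with $w_{t,q}(i)=c$, and let $\mathbf P=\{P_0,P_1\}$.

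The cone of $M(t,q,i)$ consists of the copies of $M(t,q,j)$ with $j\ge i$ in the domain of $w_{t,q}$. Since that domain is finite, the cone is defined by asserting the existence of the two cycles and of a sufficiently large linear order. So $\mathbf P$ is anchored. It is solved by conjecturing $P_{\mathcal S}$ whenever the data are satisfiable in exactly the members of ${\uparrow}\mathcal S$.

*Upper bounds.* Write $x\prec y$ for $Rxy\wedge\neg Ryx$. The $\forall$ sentence $\lambda_a$, "there is no $\prec$-path with $a+1$ steps," says that the position is at most $a$. The sentence $\rho$, "some element has a $\prec$-predecessor and no $\prec$-successor," says that the position is finite. Let $\mathbf P^t$ be the restriction of $\mathbf P$ to structures with first parameter $t$. Lemma (20) gives the following facts.

- For $\mathbf P^3$, there is a sentence $\alpha$ true at the first position of each word and false at the second. Take $\rho$ if $u=\infty$, and a Boolean combination of the $\lambda_a$ otherwise. Then $(\alpha,\top)$ succeeds discretely and $(\top,\alpha)$ segmentally. If $u$ is finite, $\lambda_1,\lambda_3,\ldots,\lambda_{2u-3},\top$ is a ladder of length $u$.
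- For $\mathbf P^4$, if $d$ is finite, $\lambda_1,\ldots,\lambda_{d-1},\top$ is a ladder of length $d$.
- For $\mathbf P^5$, if $p$ is finite, there is likewise a ladder of length $p$. For every $p$, the list $(\rho,\neg\rho)$ succeeds discretely. Indeed, at a finite position $\rho$ selects correctly, except at the start of a word $01\cdots10$ with nonempty middle. There and at $\omega$, $\rho$ selects nothing and $\neg\rho$ selects correctly.

With Proposition (9), the triples of types of $\mathbf P^3,\mathbf P^4,\mathbf P^5$ are therefore bounded by
$$(u,2,2),\qquad(d,d,\tau(d)),\qquad(p,2,\tau(p)).$$
Their coordinatewise maximum is $(u,d,s)$.

It remains to merge lists $(\psi^t_r)_r$ for the three problems. Pad them with contradictions to a common length. Let the $\forall$ sentence $\gamma_t$ forbid undirected cycles of the two lengths in $\{3,4,5\}-\{t\}$, and put $\psi_r=\bigvee_t(\gamma_t\wedge\psi_r^t)$. These formulas are universal if the given ones are.

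In an environment for $\mathbf P^t$, the formula $e[k]\wedge\psi_r$ is eventually equivalent to $e[k]\wedge\gamma_t\wedge\psi_r^t$. Discrete success is therefore preserved. For segmental success, consider a segment of the $t$th list that selects an answer of $\mathbf P^t$. Its unrefuted formulas are satisfiable together with $e[k]\wedge\gamma_t$. So the same indices are unrefuted in the corresponding segment of the merged list, which selects the corresponding answer of $\mathbf P$. This proves the upper bounds.

*Lower bounds.* Fix a successful list $\psi_1,\ldots,\psi_n$ and a value of $t$. Sufficiently long cycles satisfy the same sentences of any given quantifier rank, and this equivalence is preserved by disjoint unions (see [Ebbinghaus & Flum, 1995]). So for large $q$ the sets of positions
$$A_r=\{i\mid M(t,q,i)\models\psi_r^\circ\}\qquad(1\le r\le n)$$
do not depend on $q$. Every word of $\mathsf W_t$ occurs at such a $q$. If the list succeeds discretely, Lemma (20) yields:

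(26) For each $w\in\mathsf W_t$ and each $a$ in its domain, some $A_r$ meets $\{i\in\mathrm{dom}(w)\mid i\ge a\}$ in a nonempty set on which $w$ has the constant value $w(a)$.

*The universal type.* Take $t=3$, and suppose that the $\psi_r$ are universal. Each $A_r$ is then an initial segment of the positions. If it contains all finite positions it contains $\omega$, since every finite part of $M(3,q,\omega)$ lies in some finite $M(3,q,i)$.

If $u$ is finite, (26) puts each of $[1,1],[1,3],\ldots,[1,2u-3]$ among the $A_r$, as well as a set containing $2u-2$. So $n\ge u$. If $u=\infty$, (26) puts every finite position in some finite $A_r$, which is impossible.

*The discrete type.* Take $t=4$. Let $m=d$, or let $m\ge2$ be arbitrary if $d=\infty$. By (26), each $a\in J_m$ is the greatest element of $A_r\cap J_m$ for some $r$. So $n\ge m$.

*The segmental type.* Take $t=5$, and suppose that the list succeeds segmentally. Let $m=p$, or let $m\ge2$ be arbitrary if $p=\infty$. Fix $a\in J_m$. For $j\le n$ put
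$$X_j=\{r\le j\mid A_r\cap J_m^a\ne\emptyset\},\qquad C_j=J_m^a\cap\bigcap_{r\in X_j}A_r.$$
The sets $C_j$ decrease as $j$ increases.

Let $w\in\mathsf S_m$ be a word whose domain from $a$ onward is $J_m^a$. Take a large $q$ with $w_{5,q}=w$, and an environment for $M(5,q,a)$ as in Lemma (20). For large $k$, some $\Gamma_j(e[k])$ selects $P_{w(a)}$. The unrefuted indices up to $j$ are exactly those in $X_j$. Those in $X_j$ are unrefuted by Lemma (20). Conversely, every member of $\Gamma_j(e[k])$ is satisfiable in $\bigcup\mathbf P$, so its index is in $X_j$ by the same lemma. Hence $X_j\ne\emptyset$, and $C_j$ is a nonempty set on which $w$ has the constant value $w(a)$.

For finite $a$, apply this to both $0\cdots01$ on $J_m$ and $01\cdots10$ on $J_m^a$, and take the larger of the two values of $j$. The only position in $J_m^a$ at which both words are 0 is $a$. So $C_j=\{a\}$. For $a=\omega$ the first word alone gives $C_j=\{a\}$.

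Let $B_{j,l}$ be the set of positions lying in at least $l$ of $A_1,\ldots,A_j$. For $l=|X_j|$ we have $B_{j,l}\cap J_m^a=C_j=\{a\}$. So each $a\in J_m$ is the greatest element of $B_{j,l}\cap J_m$ for some $1\le l\le j\le n$. Therefore $m\le\mathrm{tri}(n)$, and $s(\mathbf P)\ge\tau(p)=s$. ■

The triples $(\mathrm{tri}(n),\mathrm{tri}(n),n)$ and $(\infty,2,\infty)$ give the following.

(27) COROLLARY: Suppose that **Sym** consists of a binary predicate. The bound in Proposition (10) is attained for every finite segmental type. There is a problem that two formulas solve discretely, but that no finite list solves segmentally.

## 7 Infinite lists

Return to the opening game, and remove the bound on the size. Thus **Sym** is empty, $P_k$ is the class of structures with $k$ elements, and $\mathbf C=\{P_1,P_2,\ldots\}$. An infinite list $E$ is now needed, but we can still ask how far down it the scientist must read. Let $\mathrm{depth}_E(k)$ be the least $n$ such that $\Psi[\mathbf C,(\psi_1,\ldots,\psi_n)]$ solves $P_k$, or $\infty$ if there is none.

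When the bound $k$ is known in advance, about $\sqrt{2k}$ formulas suffice. Not knowing it costs a factor of exactly two, asymptotically.

(28) THEOREM: There is a list $E$ with $\mathrm{depth}_E(k)\le\sqrt{8k}$ for all $k$. For every list $E$ of length $\omega$,
$$\limsup_{k\to\infty}\frac{\mathrm{depth}_E(k)}{\sqrt k}\ge\sqrt8.$$

*Proof:* The sentences "there are at most $k$ elements" form a ladder for $\mathbf C$. Apply Lemma (8) with the intervals
$$[a,2a-1],\ [a,2a-2],\ \ldots,\ [a,a]\qquad(a=1,2,\ldots).$$
If the $k$th interval is $[a,b]$, then $k>a(a-1)/2$. So $b^2\le(2a-1)^2<8k$, which proves the first claim.

For the second, suppose that $\mathrm{depth}_E(k)\le C\sqrt k$ for all $k>k_0$. We show that $C\ge\sqrt8$. Using Lemma (1)a, choose $\sigma_1\subseteq\sigma_2\subseteq\cdots$ and integers $b_t\le C\sqrt{k_0+t}$ such that $\Gamma_{b_t}(\sigma_t)$ selects $P_{k_0+t}$. Let $a_t$ be the number of formulas among the first $b_t$ that $\sigma_t$ refutes. Then $0\le a_t<b_t$. We claim:

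(29) If $t<t'$ and $a_{t'}\le a_t$, then $b_{t'}<b_t$.

Suppose instead that $b_{t'}\ge b_t$. The $a_t$ formulas counted at stage $t$ are still refuted at stage $t'$, so no others among the first $b_{t'}$ are. Then $\Gamma_{b_{t'}}(\sigma_{t'})$ implies $\Gamma_{b_t}(\sigma_t)$. These sets select different answers, contrary to (3).

By (29), each value occurs only finitely often among the $a_t$. Let $N(a)$ be the number of $t$ with $a_t<a$. Given $a\ge0$, let $t$ be least with $a_t\ge a$. Then $t\le N(a)+1$ and $b_t>a$. By (29), the stages $t'$ with $a_{t'}=a$ have distinct values $b_{t'}$, all in $(a,b_t]$. Hence
$$N(a+1)-N(a)\le b_t-a\le C\sqrt{N(a)+k_0+1}-a.$$
Putting $y(a)=\sqrt{N(a)+k_0+1}$, we obtain:

(30) $\quad y(a+1)^2-y(a)^2+a\le C\,y(a)$.

It follows that $y(a+1)\le y(a)+C/2$. Since $y$ is nondecreasing, it also follows that $y(a)\ge a/C$. So $x=\limsup y(a)/a$ is finite and positive. Sum (30) over $a<A$, divide by $A^2$, and take upper limits as $A\to\infty$. This gives $x^2+\frac12\le\frac12Cx$. Therefore $C\ge2x+1/x\ge\sqrt8$. ■

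## 8 Concluding remarks

Martin and Osherson considered types as a measure of difficulty that might replace mind changes in the first-order paradigm. On compact problems the two measures turn out to be closely tied. A finite universal type is one more than the optimal number of mind changes, and the segmental type is obtained from it by applying $\tau$. The discrete type carries further information, as Theorems (23) and (24) show. Outside the compact case, neither method is uniformly more economical than the other.

Some questions remain. For a compact problem with two answers and odd universal type, Theorem (18) leaves two candidate values for the discrete type, and we have no simple test that decides between them. We also do not know whether Theorem (24) holds for a fixed number of answers. Finally, Theorem (28) suggests comparing problems of type $\omega$ by how fast the depth of reading must grow. We have determined that rate only for the counting problem.
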